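\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}
\renewcommand{\theassum}{(A\arabic{assum})}
\newtheorem{behav}{Behavior}
\renewcommand{\thebehav}{(B\arabic{behav})}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calL}{\mathcal{L}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}

\title{A short proof of the criticality of quasi-Newton limits\\
in nonsmooth optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Quasi-Newton methods often succeed on nonsmooth functions even though their
matrices become nearly singular. For piecewise differentiable functions, Gebken
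proved that if the matrices degenerate in a prescribed way, then the limit of a run
started near a nondegenerate minimum is Clarke critical. In this article, we give a
short proof of this theorem. In place of the original Zoutendijk-type analysis of
step lengths, we pass to the limit in the Wolfe curvature condition and count
dimensions. The same argument proves Gebken's second theorem, by which the first
iterates visit all smooth pieces. The proofs need no Lipschitz continuity of the
gradients, and for criticality, the assumptions on the matrices only have to hold
along a subsequence.
\end{abstract}

\noindent\textbf{Keywords:} Nonsmooth optimization, quasi-Newton, Wolfe conditions,
piecewise differentiable functions

\smallskip
\noindent\textbf{MSC Classification:} 90C30, 90C53, 65K05

\section{Introduction} \label{sec:introduction}

A quasi-Newton method minimizes a function $f : \R^n \to \R$ by line searches along
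the directions $p^k = -H_k \nabla f(x^k)$, where the symmetric positive definite
matrices $H_k$ are updated subject to the \emph{secant equation}
\begin{align} \label{eq:secant}
    H_{k+1}(\nabla f(x^{k+1}) - \nabla f(x^k)) = x^{k+1} - x^k.
\end{align}
These methods were designed for smooth functions, but the experiments of Lewis and
Overton \cite{LO2013} show that the BFGS method in particular is effective on many
nonsmooth ones. The analysis of this case has to cope with degenerating matrices:
when a short step crosses a kink of $f$, \eqref{eq:secant} requires $H_{k+1}$ to map
a jump of the gradient almost to zero.

Convergence is known for certain classes of functions. In \cite{GL2018}, Corollary
4.2, it is established for the BFGS method on the Euclidean norm. In the recent
preprint \cite{X2026}, it is obtained for $x \mapsto x_1^2 + |x_2|$ (Corollary 1),
for coercive, positively homogeneous convex functions (Theorem 5), and locally for a
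class of nondegenerate convex max-functions on $\R^2$ (Corollary 7). On the other
hand, Theorem 10 there gives a convex polyhedral function on which the BFGS method
converges to a non-critical point. The results of Gebken \cite{G2025} are of a
different kind. They allow nonconvex functions composed of $m$ smooth pieces and any
update formula, and in return make assumptions on the behavior of $(H_k)_k$. In
\cite{G2025}, Theorem 1, the limit of a run started near a nondegenerate minimum is
shown to be Clarke critical. In \cite{G2025}, Theorem 2, the first $m$ iterates of
runs started close enough to this minimum are shown to visit all $m$ pieces. The
original proofs are the only ones we are aware of. Both adapt the proof of
Zoutendijk's theorem (see \cite{NW2006}, Theorem 3.2): a Lipschitz constant of the
gradients gives a lower bound on the step length, up to an error caused by switching
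pieces; this error is shown to vanish; and the sufficient decrease condition then
yields $\nabla f(x^k)^\top p^k \to 0$ by contradiction.

In this article, we prove both theorems without any of these three steps. Written in
terms of $H_k$, the curvature condition of the line search involves only $H_k$ and
two consecutive gradients, so we can pass to the limit in it directly. This gives
$v^\top \bar{H} u \leq c_2\, u^\top \bar{H} u$, where $c_2 < 1$, $\bar{H}$ is an
accumulation point of the matrices, and $u, v$ are gradients of two pieces. The
behavioral assumptions say that $\bar{H} u = \bar{H} v$, which leaves only the
possibility $\bar{H} u = 0$. This observation (Lemma \ref{lem:dependence}) takes the
place of Lemmas 1--4 of \cite{G2025}. In addition, one explicit formula for linear
relations among the gradients (Lemma \ref{lem:signs}) replaces the two indirect
arguments in Lemmas 5 and 6(b) of \cite{G2025}.

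The idea of placing gradients in the kernel of $\bar{H}$ and counting dimensions is
Gebken's, as are the passage from linear dependence to criticality and the
consideration of the first piece that is visited twice. In the smooth case, it is
classical to combine the curvature condition with continuity, rather than Lipschitz
continuity, of the gradient; see Wolfe \cite{W1969}. The matrix in the proof of
Lemma \ref{lem:signs} is borrowed from Wolfe's nearest point algorithm \cite{W1976}.
No result of \cite{G2025} is used in our proofs. As in that article, the behavior of
$(H_k)_k$ is a hypothesis of the theorems, and we do not verify it for any particular
update.

Section \ref{sec:preliminaries} fixes the notation. Section \ref{sec:criticality}
proves the criticality theorem and Section \ref{sec:exploration} the exploration
theorem. Section \ref{sec:outlook} comments on what remains open.

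\section{Preliminaries} \label{sec:preliminaries}

This section describes the method and the class of functions, in the notation of
\cite{G2025}. Background can be found in \cite{NW2006}, Chapter 6, and \cite{S2012},
Chapter 4.

\subsection{Quasi-Newton methods}

Let $\Omega$ be the set where $f : \R^n \to \R$ fails to be differentiable, and fix
$0 < c_1 < c_2 < 1$. A \emph{run} of a quasi-Newton method starts from a point
$x^0 \notin \Omega$ and a symmetric positive definite matrix $H_0$. Iteration $k$
moves to $x^{k+1} = x^k + t_k p^k$, where $p^k = -H_k \nabla f(x^k)$ and $t_k > 0$ is
chosen so that $x^{k+1} \notin \Omega$ and the \emph{Wolfe conditions}
\begin{align}
    f(x^{k+1}) &\leq f(x^k) + c_1 t_k \nabla f(x^k)^\top p^k,
    \label{eq:W1} \tag{W1} \\
    \nabla f(x^{k+1})^\top p^k &\geq c_2 \nabla f(x^k)^\top p^k
    \label{eq:W2} \tag{W2}
\end{align}
hold. It then selects a symmetric positive definite $H_{k+1}$ satisfying
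\eqref{eq:secant}. The run stops if it meets a zero gradient or fails to produce such
a step. We write $y^k := \nabla f(x^{k+1}) - \nabla f(x^k)$, and
$\lambda_1^k \leq \dots \leq \lambda_n^k$ for the eigenvalues of $H_k$.

From \eqref{eq:W1} we only need that $(f(x^k))_k$ is decreasing. Inserting the
definition of $p^k$ turns the curvature condition \eqref{eq:W2} into
\begin{align} \label{eq:curvature}
    \nabla f(x^{k+1})^\top H_k \nabla f(x^k)
    \leq c_2\, \nabla f(x^k)^\top H_k \nabla f(x^k).
\end{align}

\subsection{Piecewise differentiable functions}

Let $f_i : \R^n \to \R$, $i \in I := \{1,\dots,m\}$, be $\C^1$-functions. A
\emph{continuous selection} of them is a continuous function $f$ that agrees at each
point with at least one $f_i$. For such an $f$, set
\begin{align*}
    I_e(x) &:= \{ i \in I : x \in \mathrm{cl}(\mathrm{int}(\{ f = f_i \})) \}
    && \text{for } x \in \R^n, \\
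    I_g(x) &:= \{ i \in I_e(x) : \nabla f(x) = \nabla f_i(x) \}
    && \text{for } x \notin \Omega.
\end{align*}
We use two standard facts. First, $I_g(x) \neq \emptyset$ for all $x \notin \Omega$
(\cite{U2002}, Proposition 2.24). Second, $f$ is locally Lipschitz continuous with
Clarke subdifferential
\begin{align} \label{eq:subdifferential}
    \partial f(x) = \conv(\{ \nabla f_i(x) : i \in I_e(x) \})
\end{align}
(\cite{S2012}, Corollary 4.1.1 and Proposition 4.3.1). A point $x$ is
\emph{critical} if $0 \in \partial f(x)$.

\section{Criticality of the limit} \label{sec:criticality}

In this section, we prove Theorem 1 of \cite{G2025}. We first show that the gradients
of the pieces are linearly dependent at the limit of the iterates, and then that near
the minimum, every linear dependence can be scaled to a convex combination. The first
step uses the following hypotheses:

\begin{assum} \label{assum:A1}
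    The objective $f$ is a continuous selection of $f_1,\dots,f_m \in \C^1(\R^n)$.
\end{assum}

\begin{behav} \label{behav:B1}
    A run on a function satisfying \ref{assum:A1} has the following properties, for
    some infinite set $K \subseteq \N$:
    \begin{enumerate}[leftmargin=1.6cm,label=(B1.\arabic*)]
        \item \label{B1_1} it never stops,
        \item \label{B1_2} its iterates converge to a point $\bar{x}$,
        \item \label{B1_3} each $i \in I$ belongs to $I_g(x^k)$ for infinitely many
        $k \in \N$,
        \item \label{B1_4} there are $\sigma_L, \sigma_U > 0$ with
        $\sigma_L \leq \lambda_j^k \leq \sigma_U$ whenever $k \in K$ and
        $\dim(\calN(\bar{x})) < j \leq n$, where
        \begin{align*}
            \calN(\bar{x}) :=
            \spn(\{ \nabla f_i(\bar{x}) - \nabla f_1(\bar{x}) : 2 \leq i \leq m \}),
        \end{align*}
        \item \label{B1_5} for each $i \in I$, we have
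        $H_k (\nabla f_i(\bar{x}) - \nabla f_1(\bar{x})) \to 0$ as $k \to \infty$ in
        $K$.
    \end{enumerate}
\end{behav}

The hypotheses of the same names in \cite{G2025} are the special case in which the
$\nabla f_i$ are locally Lipschitz continuous and $K = \N$.

\begin{lemma} \label{lem:dependence}
    Under \ref{assum:A1} and \ref{behav:B1}, the vectors
    $g_i := \nabla f_i(\bar{x})$, $i \in I$, are linearly dependent.
\end{lemma}
\begin{proof}
    This is clear if $m > n$, so let $m \leq n$. Since $\dim(\calN(\bar{x})) < m$,
    \ref{B1_4} gives $\sigma_L \leq \lambda_m^k \leq \lambda_n^k \leq \sigma_U$ for
    $k \in K$. Hence there is a subsequence of $K$ along which $H_k$ converges to a
    symmetric positive semidefinite matrix $\bar{H}$, and along which
    $i \in I_g(x^k)$ and $j \in I_g(x^{k+1})$ for two fixed indices $i, j \in I$.
    Continuity of eigenvalues gives $\dim(\ker(\bar{H})) < m$, and \ref{B1_5} gives
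    $\bar{H} g_1 = \dots = \bar{H} g_m$. Along the subsequence,
    $\nabla f(x^k) \to g_i$ and $\nabla f(x^{k+1}) \to g_j$ by \ref{B1_2}, so
    \eqref{eq:curvature} yields
    \begin{align} \label{eq:key}
        g_i^\top \bar{H} g_i = g_j^\top \bar{H} g_i \leq c_2\, g_i^\top \bar{H} g_i.
    \end{align}
    As $c_2 < 1$, it follows that
    $\| \bar{H}^{1/2} g_i \|^2 = g_i^\top \bar{H} g_i = 0$, so $\bar{H} g_i = 0$.
    Thus all of $g_1,\dots,g_m$ lie in $\ker(\bar{H})$, a space of dimension less
    than $m$.
\end{proof}

Linear dependence alone does not imply criticality; for $m > n$ it carries no
information at all. The second step therefore needs the nondegeneracy assumption of
\cite{G2025}:

\begin{assum} \label{assum:A2}
    In addition to \ref{assum:A1}, there is a critical point $x^*$ of $f$ such that
    \begin{enumerate}[leftmargin=1.6cm,label=(A2.\arabic*)]
        \item \label{A2_1} $\nabla f_1(x^*),\dots,\nabla f_m(x^*)$ are affinely
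        independent, and $\sum_{i \in I} \alpha_i \nabla f_i(x^*) = 0$ for some
        $\alpha \in \R^m$ with positive entries,
        \item \label{A2_2} $f$ attains its global minimum at $x^*$ and nowhere else,
        and the level set $\calL(z) := \{ x : f(x) \leq f(z) \}$ is bounded for some
        $z \neq x^*$.
    \end{enumerate}
\end{assum}

Condition \ref{A2_1} determines the signs in every linear relation among the
gradients near $x^*$:

\begin{lemma} \label{lem:signs}
    Under \ref{assum:A2}, $x^*$ has an open neighborhood $V$ with the following
    property: if $x \in V$, $\beta \in \R^m \setminus \{0\}$, and
    $\sum_{i \in I} \beta_i \nabla f_i(x) = 0$, then the entries of $\beta$ are all
    positive or all negative.
\end{lemma}
\begin{proof}
    Let $G(x)$ be the matrix with columns $\nabla f_1(x),\dots,\nabla f_m(x)$, let
    $e := (1,\dots,1)^\top \in \R^m$, and let $M(x) := G(x)^\top G(x) + e e^\top$.
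    Since $w^\top M(x^*) w = \| G(x^*) w \|^2 + (e^\top w)^2$, affine independence
    means that $M(x^*)$ is positive definite. So $a(x) := M(x)^{-1} e$ is defined and
    continuous near $x^*$. There, $G(x) \beta = 0$ implies
    $M(x) \beta = (e^\top \beta)\, e$, that is,
    \begin{align*}
        \beta = (e^\top \beta)\, a(x).
    \end{align*}
    Taking $x = x^*$ and $\beta = \alpha$ shows that $a(x^*)$ has positive entries.
    Any open neighborhood $V$ of $x^*$ on which $a$ is defined and has positive
    entries is as required.
\end{proof}

Condition \ref{A2_2} serves to keep the iterates near $x^*$. We include the proof of
this routine fact:

\begin{lemma} \label{lem:level}
    Under \ref{assum:A2}, every open neighborhood $V$ of $x^*$ contains a set
    $\{ f < \gamma \}$ with $\gamma > f(x^*)$.
\end{lemma}
\begin{proof}
    Let $\gamma$ be the minimum of $f$ on the compact set
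    $C := \{z\} \cup (\calL(z) \setminus V)$. Then $\gamma > f(x^*)$ because
    $x^* \notin C$, and $f(x) < \gamma$ implies
    $x \in \calL(z) \setminus C \subseteq V$.
\end{proof}

The main result now follows:

\begin{theorem}[cf.\ \cite{G2025}, Theorem 1] \label{thm:criticality}
    Under \ref{assum:A2}, $x^*$ has an open neighborhood $U$ such that every run that
    starts in $U$ and satisfies \ref{behav:B1} converges to a critical point of $f$.
\end{theorem}
\begin{proof}
    Take $V$ from Lemma \ref{lem:signs} and $U := \{ f < \gamma \} \subseteq V$ from
    Lemma \ref{lem:level}. If $x^0 \in U$, then $f(\bar{x}) \leq f(x^0) < \gamma$, so
    $\bar{x} \in V$. Lemma \ref{lem:dependence} provides $\beta \neq 0$ with
    $\sum_{i \in I} \beta_i \nabla f_i(\bar{x}) = 0$, and by Lemma \ref{lem:signs} we
    can scale $\beta$ to have positive entries that sum to $1$. Since the sets in the
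    definition of $I_e$ are closed, \ref{B1_3} gives $I_e(\bar{x}) = I$. Hence
    $0 \in \partial f(\bar{x})$ by \eqref{eq:subdifferential}.
\end{proof}

\begin{remark}
    Lemma 4 of \cite{G2025} also asserts that
    $\nabla f_i(\bar{x}) \in \calN(\bar{x})$ for all $i \in I$. We did not need this,
    but it follows in the same way. Let $d := \dim(\calN(\bar{x}))$. The case $d = n$
    is trivial. If $d < n$, then $(H_k)_{k \in K}$ is bounded by \ref{B1_4}, and the
    argument of Lemma \ref{lem:dependence} produces a matrix $\bar{H}$ whose kernel
    has dimension at most $d$ and contains all $\nabla f_i(\bar{x})$. This kernel
    contains $\calN(\bar{x})$ and therefore equals it.
\end{remark}

\section{Exploration of the piecewise structure} \label{sec:exploration}

In this section, we apply the argument of Lemma \ref{lem:dependence} to Theorem 2 of
\cite{G2025}. Here the iteration number is fixed and the limit is taken over a
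sequence of runs. An additional index $l$ marks the quantities belonging to the
$l$-th run, as in $x^{l,k}$, $H_{l,k}$, $y^{l,k}$, and $\lambda_j^{l,k}$. The
hypothesis on the runs is that of \cite{G2025}:

\begin{behav} \label{behav:B2}
    A sequence of runs on a function satisfying \ref{assum:A2} uses common parameters
    $c_1, c_2$ and has initial points $x^{l,0} \to x^*$. Each run completes $m-1$
    iterations, producing $x^{l,0},\dots,x^{l,m-1} \notin \Omega$, and
    \begin{enumerate}[leftmargin=1.6cm,label=(B2.\arabic*)]
        \item \label{B2_1} there are $\sigma_L, \sigma_U > 0$ with
        $\sigma_L \leq \lambda_j^{l,k} \leq \sigma_U$ whenever $l \in \N$,
        $0 \leq k \leq m-2$, and $k < j \leq n$,
        \item \label{B2_2} $H_{l,r}\, y^{l,k} \to 0$ as $l \to \infty$ whenever
        $0 \leq k < r \leq m-2$.
    \end{enumerate}
\end{behav}

A step that returns to a piece visited earlier reproduces the situation in
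\eqref{eq:key}. No further lemma is needed to rule this out:

\begin{theorem}[cf.\ \cite{G2025}, Theorem 2] \label{thm:exploration}
    Under \ref{assum:A2} and \ref{behav:B2}, we have
    $\bigcup_{k=0}^{m-1} I_g(x^{l,k}) = I$ for all sufficiently large $l$.
\end{theorem}
\begin{proof}
    Otherwise, we can pass to a subsequence of runs for which the equality fails and
    for which $i_k \in I_g(x^{l,k})$, $0 \leq k \leq m-1$, with indices $i_k$
    independent of $l$. These $m$ indices do not exhaust $I$, so there is a smallest
    $r \in \{0,\dots,m-2\}$ with $i_{r+1} \in \{i_0,\dots,i_r\}$. Put
    $v_k := \nabla f_{i_k}(x^*)$. The indices $i_0,\dots,i_r$ are distinct and omit
    an element of $I$. Since a nontrivial relation has no zero coefficient by Lemma
    \ref{lem:signs}, the vectors $v_0,\dots,v_r$ are linearly independent. In
    particular, $r < n$.

    As $f(x^{l,k}) \leq f(x^{l,0}) \to f(x^*)$, Lemma \ref{lem:level} shows that
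    $x^{l,k} \to x^*$, and hence $\nabla f(x^{l,k}) \to v_k$, for each $k \leq m-1$.
    By \ref{B2_1}, along a further subsequence $H_{l,r}$ converges to a symmetric
    positive semidefinite $\bar{H}$ with $\dim(\ker(\bar{H})) \leq r$. By \ref{B2_2},
    $\bar{H} v_0 = \dots = \bar{H} v_r$. Since $v_{r+1}$ is one of $v_0,\dots,v_r$,
    letting $l \to \infty$ in \eqref{eq:curvature} with $k = r$ yields
    \begin{align*}
        v_r^\top \bar{H} v_r = v_{r+1}^\top \bar{H} v_r
        \leq c_2\, v_r^\top \bar{H} v_r.
    \end{align*}
    As before, this forces $\bar{H} v_r = 0$. So $\ker(\bar{H})$ contains the $r+1$
    linearly independent vectors $v_0,\dots,v_r$, a contradiction.
\end{proof}

\section{Discussion and outlook} \label{sec:outlook}

We derived both theorems of \cite{G2025} from the limit of the curvature condition,
a dimension count, and the sign property in Lemma \ref{lem:signs}. No step length was
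estimated, and the sufficient decrease condition served only to keep the iterates in
a level set. We close with two comments on the hypotheses:
\begin{itemize}
    \item In \cite{G2025}, Section 5, a route to a convergence proof for the BFGS
    method is suggested, one part of which is to require \ref{B1_4} and \ref{B1_5}
    only on a constant fraction of the iterations. Theorem \ref{thm:criticality}
    settles this part, since any infinite set $K$ on which both hold is enough. The
    other part, showing that the BFGS update produces such iterations, is not
    addressed here.
    \item In the proof of Theorem \ref{thm:criticality}, condition \ref{A2_1} enters
    only through Lemma \ref{lem:signs}. Some condition of a geometric kind is needed
    at this point: in the example of \cite{X2026}, Theorem 10, the matrices $H_k$
    tend to zero and the iterates converge to a point where zero lies in the affine
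    hull of the active gradients but not in their convex hull. It would be
    interesting to know which additional information on $(H_k)_k$ excludes such
    limits.
\end{itemize}

\end{document}
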